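# Submodular welfare with demand queries: Improving the factor to 0.6938

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Maximum Submodular Welfare problem, items are to be divided among players with monotone submodular utility functions so that the sum of the utilities is as large as possible. Feige and Vondrák [FOCS 2006] showed that demand queries allow an approximation factor of $1-1/e+\epsilon$ for a small absolute constant $\epsilon>0$. Wu and Liu [2026] recently raised the factor to $0.64443$.

We give a randomized polynomial time $0.6938$-approximation in the same demand oracle model, for any number of players. The algorithm rounds the Configuration LP without looking at the utility functions, and each player receives in expectation at least a $0.6938$-fraction of her share of the LP value. It rests on a new rule for resolving contention when each player samples two sets. Under this rule, a player has a part of her first set that she is sure to win, and this part reveals nothing about the random order that governs her second set.

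## 1 Introduction

**Allocation problems.** There are $m$ items and $n$ players. Player $i$ has a utility function $w_i:2^{[m]}\to\mathbb{R}_+$ with $w_i(\emptyset)=0$. We look for disjoint sets $Y_1,\dots,Y_n$ that maximize the welfare $\sum_i w_i(Y_i)$. In the **Maximum Submodular Welfare** problem (*SMW*), each $w_i$ has two properties, which we assume throughout.

1. **Monotonicity.** $w_i(S)\le w_i(T)$ for $S\subseteq T$.
2. **Submodularity.** $w_i(S\cup T)+w_i(S\cap T)\le w_i(S)+w_i(T)$ for all $S,T$.

Utility functions are accessed through oracles. A *value query* asks for $w_i(S)$. A *demand query* names a price for each item, and asks for a set that maximizes utility minus total price. This paper is about the demand oracle model. As usual, utilities are rational numbers of polynomial encoding length.

**Previous work.** With value queries, the greedy algorithm gives a factor of $1/2$ [9]. Vondrák [11] achieved $1-1/e\simeq 0.63212$, and any better constant requires exponentially many value queries [10].

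With demand queries, one can solve a relaxation known as the Configuration LP [3]. Dobzinski and Schapira [4] rounded it within a factor of $1-1/e$. Feige [6] obtained the same factor for the larger class of fractionally subadditive utilities, where it is tight. Feige and Vondrák [7, 8] proved that $1-1/e$ can be beaten for submodular utilities, and in [7] also for the Generalized Assignment Problem. For *SMW*, their analysis gives about $0.63219$ (see [12]).

The best published factor for *SMW* that we know of is $0.64443$. It is due to Wu and Liu [12], who take the best of three rounding procedures. On the negative side, Dobzinski and Vondrák [5] showed that any constant factor above $1-1/(2e)\simeq 0.816$ requires exponential communication.

**Our results.** We improve the factor for *SMW*. We do not treat the Generalized Assignment Problem.

**Theorem 1.** *There is a randomized polynomial time algorithm that takes a feasible solution $(x_{i,S})$ of the Configuration LP, given by its nonzero entries, and returns disjoint sets $Y_1,\dots,Y_n$ with the following property. For every player $i$ and every monotone submodular $w_i$ with $w_i(\emptyset)=0$,*

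$$\mathbb{E}[w_i(Y_i)]\ \ge\ 0.6938\sum_S x_{i,S}\,w_i(S).$$

*Consequently, SMW has a randomized polynomial time $0.6938$-approximation in the demand oracle model.*

The gain over $1-1/e$ thus grows from about $0.012$ to more than $0.061$. The same rounding procedure is used for every fractional solution, and it makes no queries.

**Contention resolution with a hidden order.** The players are put in a random order, and each samples two sets. She uses the first set to claim items. Unless she is near the front of the order, she uses the second set to challenge the claims of earlier players.

The difficulty is that items won with the first set lower the marginal values of items in the second set. This loss could fall exactly where the second set tends to win. We control it by a symmetry. From the viewpoint of a fixed player, each opponent has one set that can defeat her first set. The order decides which of the opponent's two sets this is. Since the two sets are identically distributed, we can condition on all the defeating sets and still have a uniformly random order.

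Several ingredients come from earlier work. Sampling two sets per player, and using them on complementary regions determined by the opponents' samples, is an idea of Feige and Vondrák [7, 8], developed further in [12]. Our way of splitting the LP value among items is also from [7]. Random orders [1] and thinning a request from probability $p$ to $1-e^{-p}$ (see, e.g., [2]) are familiar tools in contention resolution. The challenge rule and its analysis are, to our knowledge, new.

## 2 The Configuration LP

The relaxation has a variable for each player $i$ and each set $S\subseteq[m]$:

$$\begin{array}{rl} LP=\max & \sum_{i,S}x_{i,S}\,w_i(S);\\ \forall j; & \sum_i\sum_{S\ni j}x_{i,S}\le 1,\\ \forall i; & \sum_S x_{i,S}= 1,\\ & x_{i,S}\ge 0.\end{array}$$

The empty set is allowed, so the equality constraints lose nothing. The value $LP$ is at least the optimal welfare. With a demand oracle, an optimal solution of polynomial support can be found in polynomial time [3, 8]. So only the first assertion of Theorem 1 needs a proof.

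The numbers $x_{i,S}$ form a probability distribution for player $i$. Let $p_{ij}=\sum_{S\ni j}x_{i,S}$ be the probability that a set drawn from it contains $j$. We assume that

$$\sum_i p_{ij}=1\quad\text{for every item } j.$$

To arrange this, add for each $j$ a dummy player who draws $\{j\}$ with the missing probability and $\emptyset$ otherwise. Items given to dummy players are discarded.

### 2.1 An example

The following instance motivates the algorithm. The items are the points of the grid $[n]^n$. The utility of a set for player $i$ is the number of lines parallel to the $i$-th axis that it meets. In the fractional solution, player $i$ draws a uniformly random hyperplane orthogonal to her axis.

Suppose that she draws two hyperplanes. On each of her lines she then requests two items, and these lie in exactly the same sets of her opponents. If her two requests have the same priority, they win together or lose together, and the second is worthless. A useful second request should win against the opponents' sets that defeat the first.

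### 2.2 The Challenge Rounding Algorithm

We fix the constants and the function

$$\lambda=0.748,\qquad \tau=1-\lambda=0.252,\qquad c=e^{-\lambda}=0.47331\ldots,$$

$$\eta(p)=\frac{1-e^{-p}}{p}=\int_0^1e^{-rp}\,dr,\qquad \eta(0)=1.$$

**The Challenge Rounding Algorithm.** All random choices are independent.

1. **Order.** Each player $k$ draws a label $t_k$ uniformly from $[0,1]$. She is *early* if $t_k<\tau$, and *late* otherwise.

2. **Tentative choices.** Each player $k$ draws two sets $S_k,S'_k$ from her distribution. She forms $A_k\subseteq S_k$ and $B_k\subseteq S'_k$ by keeping each item $j$ of each set with probability $\eta(p_{kj})$.

3. **Contention resolution.** Each item $j$ is allocated by the first rule that applies. If none applies, it stays unallocated.

   (a) Suppose that $j\in A_k$ for some $k$. The player $h$ with the smallest label among these is the *holder*. If $h$ is late, every player $l$ with $t_l>t_h$ and $j\in B_l$ is a *challenger*. An early holder has no challengers. Give $j$ to the challenger with the smallest label, or to $h$ if there is no challenger.

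   (b) Suppose that $j\in B_k$ for some late player $k$. Give $j$ to the one with the smallest label.

   (c) Suppose that $j\in S_k$ for some early player $k$. Give $j$ to the one with the smallest label.

Let $Y_i$ be the set received by player $i$. These sets are disjoint, and $Y_i\subseteq S_i\cup S'_i$.

### 2.3 The contribution of an item

Write $[j]=\{1,\dots,j\}$. Definition 2 and Lemma 3 are from [7].

**Definition 2.** *For a set $S$ drawn from the distribution of player $i$, let*

$$\sigma_{ij}=\mathbb{E}\big[w_i(S\cap[j])-w_i(S\cap[j-1])\big].$$

These numbers are nonnegative, and $\sum_j\sigma_{ij}=\sum_Sx_{i,S}w_i(S)$. More generally, for sets $X,S$ put

$$m_j(X,S)=w_i\big(X\cup(S\cap[j])\big)-w_i\big(X\cup(S\cap[j-1])\big).$$

This vanishes for $j\notin S$. If $X\subseteq Y$, then

$$w_i(Y)\ \ge\ w_i(X)+\sum_{j\in Y}m_j(X,S). \tag{1}$$

To see this, add the items of $S\cap Y$ to $X$ in increasing order. By submodularity, item $j$ adds at least $m_j(X,S)$, and the resulting set is contained in $Y$.

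**Lemma 3.** *Let $S$ be drawn from the distribution of player $i$. Let $Y$ be a random set with $\Pr[j\in Y\mid S]\ge\rho_j$ whenever $j\in S$. Then $\mathbb{E}[w_i(Y)]\ge\sum_j\rho_j\sigma_{ij}$.*

*Proof.* Take expectations in (1) with $X=\emptyset$. ∎

The next lemma bounds the loss from combining two sets.

**Lemma 4.** *Let $S'$ be drawn from the distribution of player $i$, independently of a random variable $\mathcal{F}$. Let the set $X$ and the numbers $\beta_j\in[0,c]$ be functions of $\mathcal{F}$. Let $Y\supseteq X$ be a random set such that $\Pr[j\in Y\mid\mathcal{F},S']\ge\beta_j$ whenever $j\in S'$. Then*

$$\mathbb{E}[w_i(Y)]\ \ge\ (1-c)\,\mathbb{E}[w_i(X)]+\sum_j\sigma_{ij}\,\mathbb{E}[\beta_j].$$

*Proof.* Let $d_j=m_j(\emptyset,S')-m_j(X,S')$. Submodularity gives $d_j\ge0$, and monotonicity gives

$$\sum_jd_j=w_i(S')-w_i(X\cup S')+w_i(X)\le w_i(X).$$

Hence $\sum_j\beta_jd_j\le c\,w_i(X)$. By (1),

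$$\mathbb{E}[w_i(Y)\mid\mathcal{F},S']\ \ge\ w_i(X)+\sum_j\beta_j\,m_j(X,S')\ \ge\ (1-c)\,w_i(X)+\sum_j\beta_j\,m_j(\emptyset,S').$$

Now take expectations, using that $\beta_j$ is independent of $S'$. ∎

## 3 Maximum Submodular Welfare

We fix a player $i$ for the rest of the paper. The indices $h,k,l$ range over the other players. We first reduce Theorem 1 to a question about one item. We then explain the answer in a limiting case, and finally treat all fractional solutions.

### 3.1 Reduction to a single item

Suppose that $i$ is late. For each opponent $k$, define

$$(K_k,K'_k)=\begin{cases}(A_k,B_k)&\text{if }t_k<t_i,\\ (B_k,A_k)&\text{if }t_k>t_i,\end{cases}$$

and let

$$\mathcal{F}=\big(A_i,(K_k)_{k\ne i}\big),\qquad X=A_i\setminus\bigcup_{k}K_k.$$

**Lemma 5.** *Condition on $i$ being late. Then $X\subseteq Y_i$. Moreover, the sets $K_k,K'_k$ $(k\ne i)$ are mutually independent, and they are jointly independent of the labels and of the sets of player $i$. Both $K_k$ and $K'_k$ have the distribution of $A_k$.*

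*Proof.* If $j\in X$, no player $k$ before $i$ has $j\in A_k$, so $i$ is the holder of $j$. No player $k$ after $i$ has $j\in B_k$, so there is no challenger. Thus $j\in Y_i$.

For the rest, fix all the labels. The sets $A_k,B_k$ are independent and identically distributed. Exchanging them for a fixed collection of players therefore leaves the joint distribution of the sets unchanged. In particular, this distribution does not depend on the labels. ∎

Now fix an item $j$ with $p_{ij}>0$. (Other items have $\sigma_{ij}=0$.) We abbreviate

$$p=p_{ij},\qquad \eta=\eta(p),\qquad p_k=p_{kj},\qquad q_k=1-e^{-p_k},\qquad L=\sum_kp_k=1-p.$$

Each of $A_k,B_k$ contains $j$ with probability $q_k$. For late $i$, let

$$Z=\{k: j\in K_k\},\qquad \chi=\mathbf{1}[j\notin A_i].$$

These are independent functions of $\mathcal{F}$. The set $Z$ contains each $k$ independently with probability $q_k$. So $\Pr[Z=\emptyset]=e^{-L}$, and $\mathbb{E}[\chi]=e^{-p}$.

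Condition on $i$ being late, on $\mathcal{F}$, and on a set $S'_i$ containing $j$. A late player can win only by rules (a) and (b). Whether she wins $j$ is then decided by $Z$, by $\chi$, and by the following, which are independent by Lemma 5:

- her label, uniform on $[\tau,1]$, and the other labels, uniform on $[0,1]$;
- the event $j\in B_i$, of probability $\eta$;
- the events $j\in K'_k$, of probabilities $q_k$.

Thus her conditional probability of winning $j$ is a function $b(Z,\chi)$. Call a function $\beta(Z,\chi)$ *admissible* if $0\le\beta\le\min\{b,c\}$.

Finally, let $a$ be the probability that $i$ is early and wins $j$, conditioned on a set $S_i$ containing $j$. It is the same for all such sets. Given an admissible $\beta$, put

$$\rho_j=a+\lambda(1-c)\,\eta e^{-L}+\lambda\,\mathbb{E}[\beta(Z,\chi)]. \tag{2}$$

**Lemma 6.** *For any choice of an admissible function for each item, $\mathbb{E}[w_i(Y_i)]\ge\sum_j\rho_j\sigma_{ij}$.*

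*Proof.* Conditioned on $i$ being early, apply Lemma 3 to $S_i$ and $Y_i$. After multiplying by $\tau$, this gives the first term of (2).

Conditioned on $i$ being late, an item $j\in S_i$ belongs to $X$ with probability $\eta e^{-L}$, given $S_i$. Lemma 3 therefore bounds $\mathbb{E}[w_i(X)]$. Now apply Lemma 4 to $S'_i$, $\mathcal{F}$, $X$ and $Y_i$. After multiplying by $\lambda$, this gives the other two terms. ∎

### 3.2 Many players with small marginals

This subsection explains the constants and is not used in the proof. Consider the limit in which $p$ and all $p_k$ tend to $0$. Then $\eta=\chi=1$, and $|Z|$ is Poisson with mean $1$.

The formulas of Section 3.3 give $b=c\simeq0.4733$ for $Z=\emptyset$, $b\simeq0.4729$ for $|Z|=1$, and $b<0.462$ for $|Z|\ge2$. So $\beta=b$ is admissible, and $\lambda$ is nearly the largest value for which this holds.

In (2), the term $-\lambda c/e$ cancels the wins of the second set when $Z=\emptyset$. Every other win is counted in full. An item is unallocated with probability $e^{-1-\lambda}$. It goes to a second set with $Z=\emptyset$ with probability $\lambda e^{-1-\lambda}$. Hence the limiting guarantee is

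$$1-(1+\lambda)e^{-1-\lambda}\simeq0.6956.$$

We show next that large marginals of the opponents do no harm, and that a large marginal $p$ of player $i$ costs less than $0.002$.

### 3.3 $n$ players with an arbitrary fractional solution

Define

$$G(t)=\prod_k(1-tq_k),\qquad G_k(t)=\prod_{l\ne k}(1-tq_l),\qquad \nu=\sum_kp_k^2.$$

We use two consequences of the convexity of the exponential function:

$$1-tq_k\ge e^{-tp_k}\quad(0\le t\le1),\qquad\qquad \eta e^{-\lambda L}\ge c. \tag{3}$$

The second holds because $\eta\ge e^{-p/2}$ and $\lambda\ge1/2$.

**Lemma 7.** *We have $a\ge\eta\int_0^\tau G(t)\,dt$, and also*

$$a\ \ge\ \eta\int_0^\tau G(t)\,dt+(1-\eta)\Big(\tau e^{-(1+\lambda)L}-\frac{\tau^2\nu}{4}\Big).$$

*Proof.* Let $j\in S_i$ and $t_i=t<\tau$. With probability $\eta$ we have $j\in A_i$. Then $i$ is the holder, and wins, with probability $G(t)$.

Suppose instead that $j\notin A_i$. Neither (a) nor (b) applies with probability $G(1)G(\lambda)\ge e^{-(1+\lambda)L}$. In that event $i$ wins by (c), unless some $k$ has $t_k<t$ and $j\in S_k\setminus A_k$. The probability that such a $k$ exists is at most $t\sum_k(p_k-q_k)\le t\nu/2$. Integrating over $t\in[0,\tau]$ gives both bounds. ∎

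Next we compute how often a late player wins with her second set. For a set $Z$ of $z$ opponents, define

$$I(Z)=\frac1\lambda\int_0^\lambda\!\!\int_0^s\ \sum_{h\in Z}\ \prod_{l\in Z\setminus\{h\}}\big(\lambda-s+t(1-q_l)\big)\prod_{l\notin Z}(1-tq_l)\ dt\,ds,$$

$$J(Z)=\frac{\lambda^z}{z+1}\,e^{-\lambda L}\prod_{l\in Z}e^{-\tau p_l}.$$

**Lemma 8.** *We have $b(Z,\chi)\ge\eta\,\big(I(Z)+\chi J(Z)\big)$. Furthermore,*

$$I(Z)\le\frac{z\lambda^z}{z+1},\qquad \lambda I(\{k\})=\int_0^\lambda(\lambda-t)G_k(t)\,dt,\qquad \lambda\,\mathbb{E}[I(Z)]=\int_\tau^1G(t)\,dt-\lambda e^{-L}. \tag{4}$$

*Proof.* Write $t_i=\tau+s$, where $s$ is uniform on $[0,\lambda]$. Suppose that $j\in B_i$, which has probability $\eta$. We consider two disjoint ways for $i$ to win.

*As a challenger.* Suppose that $h\in Z$ has label $t_i-t$, where $0<t<s$. Then $h$ is late and $j\in A_h$. We need $h$ to be the holder and $i$ to be the first challenger. This places independent conditions on the remaining players.

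- A player $l\in Z\setminus\{h\}$ must either come after $i$, or come between $h$ and $i$ and have $j\notin B_l=K'_l$. This has probability $\lambda-s+t(1-q_l)$.
- A player $l\notin Z$ interferes only if she comes between $h$ and $i$ and has $j\in B_l=K'_l$. This has probability $tq_l$.

Summing over $h$ and integrating gives $I(Z)$.

*By rule (b).* Suppose that $\chi=1$. We need that no opponent has $j\in A_l$, and that no late opponent before $i$ has $j\in B_l$.

- A player $l\in Z$ must come after $i$ and have $j\notin K'_l$. This has probability $(\lambda-s)e^{-p_l}$.
- A player $l\notin Z$ must be early or have $j\notin K'_l$. This has probability $1-\lambda q_l\ge e^{-\lambda p_l}$.

Multiplying and averaging over $s$ gives at least $J(Z)$. This proves the bound on $b$.

The integrand in $I(Z)$ is at most $z(\lambda-s+t)^{z-1}$, which gives the first claim in (4). The second follows by exchanging the order of integration. For the third, average over $Z$. Player $h$ lies in $Z$ with probability $q_h$, and each $l\ne h$ contributes the factor

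$$q_l\big(\lambda-s+t(1-q_l)\big)+(1-q_l)(1-tq_l)=1-(\tau+s)q_l.$$

So the averaged integrand is $-G'(\tau+s)$, and $\lambda\,\mathbb{E}[I(Z)]=-\int_0^\lambda s\,G'(\tau+s)\,ds$. Integrate by parts and use $G(1)=e^{-L}$. ∎

When $Z$ consists of one opponent with a large marginal, $b$ may exceed $c$. For singletons we therefore use values that do not depend on the opponent:

$$I_1=\frac1\lambda\int_0^\lambda(\lambda-t)e^{-tL}\,dt,\qquad J_1=\frac\lambda2\,e^{-\lambda L}.$$

**Lemma 9.** *The function $c\cdot\mathbf{1}[Z=\emptyset]$ is always admissible. If $p\le0.95$, then so is*

$$\beta(Z,\chi)=\begin{cases}c&\text{if }Z=\emptyset,\\ \eta\,(I_1+\chi J_1)&\text{if }|Z|=1,\\ \eta\,\big(I(Z)+\chi J(Z)\big)&\text{if }|Z|\ge2.\end{cases} \tag{5}$$

*Proof.* Let $Z=\emptyset$. If $\chi=0$, then $j\in X$ and $b=1$. If $\chi=1$, then $b\ge\eta e^{-\lambda L}\ge c$ by Lemma 8 and (3). This proves the first assertion.

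We show that $\beta\le b$ in (5). By Lemma 8, only the case $Z=\{k\}$ remains. From (3) we get $G_k(t)\ge e^{-tL}(1+tp_k)$. By (4) and Jensen's inequality,

$$\lambda\big(I(\{k\})-I_1\big)\ \ge\ p_k\int_0^\lambda t(\lambda-t)e^{-tL}\,dt\ \ge\ p_k\frac{\lambda^3}{6}e^{-\lambda L/2}.$$

On the other hand,

$$\lambda\big(J_1-J(\{k\})\big)\ \le\ p_k\frac{\tau\lambda^2}{2}e^{-\lambda L}.$$

Since $L\ge0.05$, we have $\lambda e^{\lambda L/2}>0.76>3\tau$. So the first bound is at least the second. Hence $I_1+\chi J_1\le I(\{k\})+\chi J(\{k\})$ for both values of $\chi$.

It remains to show that $\beta\le c$. For $|Z|\ge3$, (4) gives $\beta\le\lambda^3<0.42$. For $|Z|=1$ and $|Z|=2$, respectively, $\beta$ is at most

$$f_1(p)=\eta\,(I_1+J_1)\qquad\text{and}\qquad f_2(p)=\frac{\lambda^2}{3}\,\eta\,\big(2+e^{-\lambda L}\big).$$

Both are nonnegative mixtures of the functions $\eta(p)e^{tp}=\int_0^1e^{(t-r)p}\,dr$. So both are convex in $p$, and it suffices to check the endpoints of $[0,1]$:

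$$f_1(0)=\frac{\lambda-1+c}{\lambda}+\frac{\lambda c}{2}<0.4730,\qquad f_1(1)=\Big(1-\frac1e\Big)\lambda<0.4729,$$

$$f_2(0)=\frac{\lambda^2(2+c)}{3}<0.462,\qquad f_2(1)=\Big(1-\frac1e\Big)\lambda^2<0.354.$$

All four values are below $c$. ∎

We now evaluate (2) for the function (5). Put

$$y_k=e^{p_k}-1,\qquad \gamma_k=y_ke^{-\tau p_k},\qquad \pi_k=\Pr[Z=\{k\}]=e^{-L}y_k.$$

A given set $Z$ has probability $e^{-L}\prod_{k\in Z}y_k$. Using (4) and $\lambda^{z+1}/(z+1)=\int_0^\lambda t^z\,dt$, we obtain

$$\lambda\,\mathbb{E}[\beta]=\lambda ce^{-L}+\eta\Big(\int_\tau^1G(t)\,dt-\lambda e^{-L}-R\Big)+\eta\,e^{-p}e^{-(1+\lambda)L}H,$$

where

$$R=\sum_k\pi_k\int_0^\lambda(\lambda-t)\big(G_k(t)-e^{-tL}\big)\,dt,$$

$$H=\int_0^\lambda\Big(\prod_k(1+t\gamma_k)-1+t\sum_k(y_k-\gamma_k)\Big)\,dt.$$

Here $R$ accounts for replacing $I(\{k\})$ by $I_1$. The last sum in $H$ accounts for replacing $J(\{k\})$ by $J_1$. Together with Lemma 7, this gives, for $p\le0.95$,

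$$\rho_j\ \ge\ \eta\Big(\int_0^1G(t)\,dt-R\Big)+\eta\,e^{-1-\lambda L}H+(1-\eta)\Big(\lambda ce^{-L}+\tau e^{-(1+\lambda)L}-\frac{\tau^2\nu}{4}\Big). \tag{6}$$

The next two lemmas remove the dependence on the individual marginals $p_k$.

**Lemma 10.** $\displaystyle\int_0^1G(t)\,dt-R\ \ge\ \int_0^1e^{-tL}\,dt.$

*Proof.* For $t\in[0,1)$ define

$$D=G(t)-e^{-tL},\qquad D_k=G_k(t)-e^{-t(L-p_k)},\qquad \delta_k=e^{-t(L-p_k)}\big(1-tq_k-e^{-tp_k}\big),$$

and let $\delta=\sum_k\delta_k$. All of these are nonnegative by (3). Write each factor of $G$ as $e^{-tp_k}$ plus a nonnegative remainder, and expand the product. This shows that $D\ge\delta$. Also $D=(1-tq_k)D_k+\delta_k$, so

$$(1-t)D_k\le D-\delta_k. \tag{7}$$

The binomial series $1-(1-q)^t=\sum_{r\ge1}\alpha_rq^r$ has $\alpha_1=t$ and $\alpha_{r+1}=\frac{r-t}{r+1}\alpha_r\ge\frac{1-t}{2}\alpha_r\ge0$. Taking $q=q_k$, we get

$$1-e^{-tp_k}-tq_k\ \ge\ \frac{1-t}{2}\,q_k\big(1-e^{-tp_k}\big). \tag{8}$$

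We have

$$G_k(t)-e^{-tL}=D_k+e^{-t(L-p_k)}\big(1-e^{-tp_k}\big),\qquad \pi_k=q_ke^{-(L-p_k)}=e^{-(L-p_k)}-e^{-L}.$$

Using (7), (8) and $\sum_k\pi_k\le1-e^{-L}$, we deduce

$$\begin{aligned}(1-t)\sum_k\pi_k\big(G_k(t)-e^{-tL}\big)&\le\sum_k\Big(\pi_k(D-\delta_k)+2e^{-(L-p_k)}\delta_k\Big)\\ &\le(1-e^{-L})D+(1+e^{-L})\delta\ \le\ D+\delta.\end{aligned}$$

Let $\psi(t)=(\lambda-t)^+/(1-t)\in[0,1]$, where $u^+=\max\{u,0\}$. Then $R\le\int_0^1\psi\,(D+\delta)\,dt$. Since $D\ge\delta$,

$$\int_0^1D\,dt-R\ \ge\ \sum_k\int_0^1(1-2\psi)\,\delta_k\,dt. \tag{9}$$

We show that each integral on the right is nonnegative. The integral formula for the second divided difference of $r\mapsto e^{-rp_k}$ at the points $0,t,1$ reads

$$1-t+te^{-p_k}-e^{-tp_k}=t(1-t)\,p_k^2\iint_\Delta e^{-p_k(ut+v)}\,du\,dv,$$

where $\Delta=\{u,v\ge0,\ u+v\le1\}$. Hence $\delta_k=t(1-t)e^{-t}g(t)$, with

$$g(t)=p_k^2\iint_\Delta e^{t(1-L+(1-u)p_k)-vp_k}\,du\,dv.$$

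As $L\le1$, the function $g$ is nonnegative and nondecreasing. The factor $1-2\psi(t)$ is negative for $t<2\lambda-1$ and positive for $t>2\lambda-1$. Therefore

$$\begin{aligned}\int_0^1(1-2\psi)\,\delta_k\,dt&\ \ge\ g(2\lambda-1)\int_0^1t\big(1-t-2(\lambda-t)^+\big)e^{-t}\,dt\\ &\ =\ g(2\lambda-1)\Big(\frac3e-1-2\big(\lambda-2+(\lambda+2)c\big)\Big).\end{aligned}$$

This is nonnegative, because $3/e-1>0.103$ and $\lambda-2+(\lambda+2)c<0.049$. The lemma follows from (9). ∎

**Lemma 11.** $\displaystyle H\ \ge\ \int_0^\lambda\big(e^{tL}-1\big)\,dt+0.045\,\nu.$

*Proof.* Let $\theta=\lambda-\tau=\lambda^2-\tau^2$. By Jensen's inequality,

$$\gamma_k=e^{\lambda p_k}-e^{-\tau p_k}=\int_0^{p_k}\big(\lambda e^{\lambda r}+\tau e^{-\tau r}\big)\,dr\ \ge\ \int_0^{p_k}e^{\theta r}\,dr.$$

So for $t\in[0,\lambda]$,

$$e^{tp_k}-(1+t\gamma_k)\ \le\ t\int_0^{p_k}\big(e^{tr}-e^{\theta r}\big)\,dr\ \le\ \epsilon_k\,e^{tp_k},\qquad\text{where }\ \epsilon_k=\tfrac12\,t\,(t-\theta)^+p_k^2\in[0,1].$$

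It follows that

$$\prod_k(1+t\gamma_k)\ \ge\ e^{tL}\Big(1-\sum_k\epsilon_k\Big)\ \ge\ e^{tL}-\tfrac12\,e^\lambda\lambda\,(t-\theta)^+\nu.$$

Also, $e^{u}-1\ge ue^{u/2}$ and $1-e^{-u}\ge ue^{-u/2}$ for $u\ge0$. Thus

$$y_k-\gamma_k=(e^{p_k}-1)(1-e^{-\tau p_k})\ge\tau p_k^2.$$

Integrating over $[0,\lambda]$ and using $\lambda-\theta=\tau$, we get

$$H-\int_0^\lambda\big(e^{tL}-1\big)\,dt\ \ge\ \Big(\frac{\lambda^2\tau}{2}-\frac{e^\lambda\lambda\tau^2}{4}\Big)\nu\ \ge\ (0.0704-0.0252)\,\nu.\qquad∎$$

What is left is an inequality in the single variable $p$. With $L=1-p$, define

$$P(p)=\int_0^1e^{-tL}\,dt+\frac1e\int_0^\lambda\big(e^{-tL}-e^{-\lambda L}\big)\,dt,\qquad Q(p)=\lambda ce^{-L}+\tau e^{-(1+\lambda)L}.$$

**Lemma 12.** *For every $p\in[0,1]$, $\ \eta(p)P(p)+(1-\eta(p))\,Q(p)>0.69385$.*

*Proof.* The coefficient of $p^r$ in the power series of $P$ is

$$P_r=\frac1{r!}\Big(\int_0^1t^re^{-t}\,dt+\frac1e\int_0^\lambda t^re^{-t}\,dt-\frac ce\,\lambda^{r+1}\Big).$$

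It is positive, since the first integral is at least $1/(e(r+1))$, while $(r+1)\lambda^{r+1}<1.3<1/c$. With $c/e=0.1741218\ldots$, the first three coefficients are

$$\begin{aligned}P_0&=1-(1+\lambda)\,c/e=0.69563\ldots,\\ P_1&=1-1/e-(1+\lambda+\lambda^2)\,c/e=0.23033\ldots,\\ P_2&=\tfrac12\big(2-3/e-(2+2\lambda+\lambda^2+\lambda^3)\,c/e\big)=0.05866\ldots\end{aligned}$$

The series of $Q(p)=(c/e)\big(\lambda e^p+\tau e^{(1+\lambda)p}\big)$ also has positive coefficients. Truncating both series gives

$$P\ge\tilde P=0.6956+0.2303\,p+0.058\,p^2,\qquad Q\ge\tilde Q=0.1741+0.2069\,p+0.132\,p^2.$$

On $[0,1]$ we have $\tilde P>\tilde Q$ and $0\le1-\eta\le p/2-p^2/6+p^3/24$. Hence

$$\begin{aligned}(1-\eta)(\tilde P-\tilde Q)&\le\Big(\frac p2-\frac{p^2}6+\frac{p^3}{24}\Big)\big(0.5215+0.0234\,p-0.074\,p^2\big)\\ &\le0.26075\,p-0.0752\,p^2-0.019\,p^3+0.014\,p^4\\ &\le0.26075\,p-0.0752\,p^2.\end{aligned}$$

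We conclude that

$$\begin{aligned}\eta P+(1-\eta)Q&\ \ge\ \tilde P-(1-\eta)(\tilde P-\tilde Q)\ \ge\ 0.6956-0.03045\,p+0.1332\,p^2\\ &\ \ge\ 0.6956-\frac{0.03045^2}{4\cdot0.1332}\ >\ 0.69385.\qquad∎\end{aligned}$$

*Proof of Theorem 1.* We show that every item has an admissible function with $\rho_j>0.69385$.

Suppose first that $p\le0.95$, and use the function (5). Substituting Lemmas 10 and 11 into (6) gives

$$\rho_j\ \ge\ \eta P(p)+(1-\eta)Q(p)+\Big(0.045\,\eta\,e^{-1-\lambda L}-(1-\eta)\frac{\tau^2}{4}\Big)\nu.$$

By (3) and $1-\eta\le1/e$, the coefficient of $\nu$ is at least $(0.045\,c-\tau^2/4)/e>0$. So Lemma 12 gives $\rho_j>0.69385$.

Suppose now that $p>0.95$, and use the function $c\cdot\mathbf{1}[Z=\emptyset]$. The first bound of Lemma 7 gives $a\ge\eta\tau e^{-L}$. Since $\eta\ge0.632$ and $\lambda c\ge0.354$, equation (2) yields

$$\rho_j\ \ge\ e^{-L}\big(\eta+(1-\eta)\lambda c\big)\ \ge\ 0.95\,(0.632+0.368\cdot0.354)\ >\ 0.72.$$

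By Lemma 6, $\mathbb{E}[w_i(Y_i)]\ge0.69385\sum_Sx_{i,S}w_i(S)$.

It remains to implement the algorithm with finite precision. The labels matter only through their order and the set of early players. So we make each player early with probability $\tau$, and order each of the two classes uniformly at random.

We replace each thinning probability by a rational number within $10^{-5}/(2nm)$ of it, where $n$ includes the dummy players. Given all the sets $S_k,S'_k$, the two versions can be coupled to agree with probability at least $1-10^{-5}$. Since $w_i(Y_i)\le w_i(S_i)+w_i(S'_i)$, player $i$ loses at most $2\cdot10^{-5}$ times her share of the LP value. The guarantee stays above $0.6938$, and the running time is polynomial. ∎
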